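\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}{Corollary}[Theorem]
\newtheorem{Assumption}{Assumption}

\newcommand{\mb}{\mathbf}
\newcommand{\bb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of Average State Observer Stabilizability
for Networks with Strictly Dissipative Unmeasured Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the average state observer of Niazi, Cheng,
Canudas-de-Wit, and Scherpen, which estimates the cluster averages of a
network system and is tuned by one scalar gain. Their main theorem says that
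all large gains stabilize the observer, provided that the unmeasured
subnetwork is weakly connected, its symmetrized state matrix is diagonally
dominant (strictly in some row), and two rank conditions hold. We prove the
theorem by multiplying the eigenvalue equation by one explicit vector and
applying the Cauchy--Schwarz inequality. Connectivity and diagonal dominance
serve only to make the symmetrized matrix negative definite, and neither rank
condition is used. The proof also yields an explicit gain threshold that is
valid for all clusterings at once.
\end{abstract}

\section{Introduction}

When only a few nodes of a large network carry sensors, a realistic monitoring
goal is to group the other nodes into clusters and track the mean state of
each cluster. An average state observer does this with one state variable per
cluster. Its estimation error is driven by the deviations of the nodes from
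their cluster means, so the error dynamics must be made stable before the
effect of these deviations can be minimized.

If the clusters are also being designed, the observer has to be retuned many
times. It is then useful to have a design with a single parameter, together
with a guarantee that some range of this parameter is stabilizing.

\subsection{Literature review}

Observers for linear functionals of the state go back to Luenberger
\cite{luenberger1971}. Darouach \cite{darouach2000} determined when the order
of such an observer can equal the number of functionals, and the minimum-order
problem has recently been treated in \cite{fernando2026}. For cluster
averages, \cite{sadamoto2017} developed a design based on model reduction, and
\cite{niazi2020} characterized when the averages of prescribed clusters can be
reconstructed or asymptotically estimated.

The work closest to ours is that of Niazi, Cheng, Canudas-de-Wit, and Scherpen
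\cite{niazi2022}, to which the design and the stabilizability theorem
considered here are due. The proof in \cite[Appendix~B]{niazi2022} writes the
observer matrix as $\phi XS+Y$, where $\phi$ is the gain, and proceeds through
four lemmas. The rank conditions make $S$ positive definite, a Laplacian
decomposition makes $X+X^\T$ negative definite, the S-stability theorem
\cite{arrow1958,ostrowski1962} makes $XS$ Hurwitz, and a matrix supplied by
Lyapunov's theorem is used to absorb $Y$ for large $\phi$. The resulting
threshold depends on that matrix and on the clustering. We are not aware of a
different proof in the literature.

\subsection{Our contribution}

We prove \cite[Theorem~3]{niazi2022} by a single estimate, with no rank
computation, stability theorem, or perturbation lemma. The new step is to
split the observer matrix differently. The remainder $Y$ contains the
aggregated dynamics of the unmeasured nodes, which are dissipative. We keep
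these dynamics together with the gain term, and what is left is smaller than
their sum by a factor of order $1/\sqrt{\phi}$, regardless of any rank.
Therefore, under the connectivity and diagonal dominance assumption of
\cite{niazi2022} alone, one explicit threshold works for every clustering.

Two ingredients are borrowed. Lemma~\ref{lemma:dissipative} is a classical
fact on irreducible diagonal dominance (see \cite{taussky1949}), and our proof
of it is the Laplacian decomposition of \cite{niazi2022} written as a sum of
squares. Pairing an eigenvector with its image under a positive definite
weight is the standard argument behind S-stability
\cite{arrow1958,ostrowski1962}. Both are carried out in full below.

\subsection{Organization of the paper}

Section~\ref{sec:prob} recalls the observer and the theorem to be proved.
Section~\ref{sec:stab} gives the proof and its consequences, with the
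sum-of-squares identity placed in Appendix~\ref{app:lemma}.
Section~\ref{sec:examples} contains two examples, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:prob}

We follow the notation of \cite{niazi2022}, whose results are cited by their
numbers in the arXiv version. The symbol $\|\cdot\|$ stands for the Euclidean
norm or the induced matrix norm, ${}^*$ for the conjugate transpose, and
${}^\dagger$ for the Moore--Penrose inverse.

\subsection{Clustered network system}

A network has $m$ measured nodes with state $\mb{x}_1\in\bb{R}^m$ and $n$
unmeasured nodes $\nu_1,\dots,\nu_n$ with state $\mb{x}_2\in\bb{R}^n$. Its
dynamics are
\[
\begin{bmatrix}\dot{\mb{x}}_1\\ \dot{\mb{x}}_2\end{bmatrix}
=\begin{bmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{bmatrix}
\begin{bmatrix}\mb{x}_1\\ \mb{x}_2\end{bmatrix}
+\begin{bmatrix}B_1\\ B_2\end{bmatrix}\mb{u},
\qquad \mb{y}=\mb{x}_1,
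\]
where the state matrix has non-negative off-diagonal entries and non-positive
diagonal entries. Write $a_{ij}=[A_{22}]_{ij}$ and
$s_i=\sum_{j\neq i}(a_{ij}+a_{ji})$. The digraph $\mc{G}_\nu$ on the
unmeasured nodes has an edge from $\nu_j$ to $\nu_i$ exactly when $a_{ij}>0$.

\begin{Assumption}[Assumption 2 of \cite{niazi2022}]\label{assump}
The unmeasured subnetwork satisfies two conditions.
\begin{enumerate}[(i)]
\item $\mc{G}_\nu$ is weakly connected.
\item $s_i\leq 2|a_{ii}|$ for all $i$, with strict inequality for some $i$.
\end{enumerate}
\end{Assumption}

A \emph{clustering} is a partition of the unmeasured nodes into non-empty sets
$\mc{C}_1,\dots,\mc{C}_k$. The indicator vectors of these sets are the columns
of its characteristic matrix $Q\in\{0,1\}^{n\times k}$, which is thus
injective. With $Q^+=(Q^\T Q)^{-1}Q^\T$, the vector of cluster averages is
$\mb{z}_{\mathtt{a}}=Q^+\mb{x}_2$.

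\subsection{Average state observer}

Given a design matrix $L\in\bb{R}^{k\times m}$, let $R=Q^+A_{22}-LA_{12}$ and
$M=RQ$. The observer of \cite{niazi2020,niazi2022} is
\[
\dot{\mb{w}}=M\mb{w}+(Q^+A_{21}-LA_{11}+ML)\mb{y}+(Q^+B_2-LB_1)\mb{u},
\qquad \hat{\mb{z}}_{\mathtt{a}}=\mb{w}+L\mb{y}.
\]
Its error $\bs{\zeta}=\mb{z}_{\mathtt{a}}-\hat{\mb{z}}_{\mathtt{a}}$ obeys
$\dot{\bs{\zeta}}=M\bs{\zeta}+R\bs{\sigma}$, where
$\bs{\sigma}=\mb{x}_2-Q\mb{z}_{\mathtt{a}}$ collects the deviations from the
averages. The one-parameter design in \cite[(9), (13)]{niazi2022} is
\[
L=(Q^+A_{22}-\phi\,Q^+A_{22}QQ^+)A_{12}^\dagger,\qquad \phi\in\bb{R}.
\]
Substituting it into $M$ gives
\begin{equation}\label{eq:M}
M_\phi=Q^+A_{22}(I_n+\phi\,\Pi P-P)Q,
\qquad\text{where}\quad \Pi=QQ^+,\quad P=A_{12}^\dagger A_{12}.
\end{equation}
Both $\Pi$ and $P$ are orthogonal projectors, onto the column space of $Q$ and
the row space of $A_{12}$, respectively.

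\subsection{Problem statement}

The main theorem of \cite{niazi2022}, Theorem~3 there, is the following
assertion.
\begin{quote}\itshape
If Assumption~\ref{assump} holds, $\rank(A_{12})=m$, and $\rank(A_{12}Q)=k$,
then there is $\psi\in\bb{R}$ such that $M_\phi$ is Hurwitz for all
$\phi>\psi$.
\end{quote}
Here Hurwitz means that every eigenvalue has negative real part. Our aim is to
prove this assertion directly from \eqref{eq:M}.

\section{Stabilizability of the Average State Observer}\label{sec:stab}

\subsection{Dissipativity of the unmeasured dynamics}

Assumption~\ref{assump} enters only through the next lemma, which is proved in
Appendix~\ref{app:lemma}.

\begin{Lemma}\label{lemma:dissipative}
Under Assumption~\ref{assump}, the matrix $A_{22}$ is strictly dissipative,
that is, $A_{22}+A_{22}^\T$ is negative definite.
\end{Lemma}

For a strictly dissipative $A_{22}$, let $\delta>0$ be the smallest eigenvalue
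of $-\frac12(A_{22}+A_{22}^\T)$. Then
\begin{equation}\label{eq:delta}
\re(\mb{r}^*A_{22}\mb{r})\leq-\delta\|\mb{r}\|^2
\qquad\text{for all }\mb{r}\in\bb{C}^n.
\end{equation}

\subsection{Stabilizability without rank conditions}

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{assump} hold or, more generally, let $A_{22}$ be strictly
dissipative. Then, for every $A_{12}$ and every clustering, $M_\phi$ is
Hurwitz whenever
\begin{equation}\label{eq:psi}
\phi>\psi:=\frac{\|A_{22}\|^2}{4\delta^2}.
\end{equation}
\end{Theorem}

\begin{proof}
Condition \eqref{eq:psi} says that
$\gamma:=\delta-\|A_{22}\|/(2\sqrt{\phi})$ is positive. For a non-zero
$\bs{\xi}\in\bb{C}^k$, let
\[
\mb{v}=Q\bs{\xi}\neq\mb{0},\qquad \mb{r}=\mb{v}+\phi\,\Pi P\mb{v}.
\]
Both vectors are fixed by $\Pi$. In particular,
$\mb{v}^*\Pi P\mb{v}=\mb{v}^*P\mb{v}=\|P\mb{v}\|^2$, so that
\begin{align}
\mb{r}^*\mb{v}&=\|\mb{v}\|^2+\phi\|P\mb{v}\|^2>0,\label{eq:pairing}\\
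\|\mb{r}\|^2&=\|\mb{v}-\phi\,\Pi P\mb{v}\|^2+4\phi\|P\mb{v}\|^2
\geq4\phi\|P\mb{v}\|^2.\label{eq:small}
\end{align}
By \eqref{eq:M}, we have $QM_\phi\bs{\xi}=\Pi A_{22}(\mb{r}-P\mb{v})$. Since
$\mb{r}^*\Pi=\mb{r}^*$, it follows from \eqref{eq:delta}, the Cauchy--Schwarz
inequality, and \eqref{eq:small} that
\begin{equation}\label{eq:key}
\re(\mb{r}^*QM_\phi\bs{\xi})
\leq-\delta\|\mb{r}\|^2+\|A_{22}\|\,\|\mb{r}\|\,\|P\mb{v}\|
\leq-\gamma\|\mb{r}\|^2.
\end{equation}
If $M_\phi\bs{\xi}=\lambda\bs{\xi}$, the left-hand side equals
$(\re\lambda)\,\mb{r}^*\mb{v}$. By \eqref{eq:pairing}, $\mb{r}^*\mb{v}>0$ and
$\mb{r}\neq\mb{0}$. Hence $\re\lambda<0$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~3]{niazi2022} as the special
case $\rank(A_{12})=m$, $\rank(A_{12}Q)=k$. The material that follows is not
needed for its proof.

\subsection{Implications for the decay rate and the clustering}

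Inequality \eqref{eq:key} holds for every $\bs{\xi}$, so the quadratic form in
\eqref{eq:pairing} is a Lyapunov function.

\begin{Corollary}\label{cor:rate}
Let $A_{22}$ be strictly dissipative, $\phi>\psi$, and
$\gamma=\delta(1-\sqrt{\psi/\phi})$. Then, for every $A_{12}$ and every
clustering,
\[
\|Qe^{M_\phi t}\bs{\xi}_0\|\leq\sqrt{1+\phi}\;e^{-\gamma t}\,\|Q\bs{\xi}_0\|
\qquad\text{for all }t\geq0,\ \bs{\xi}_0\in\bb{R}^k.
\]
\end{Corollary}

\begin{proof}
The number $\gamma$ is the same as in the preceding proof. Define $\mb{v}$ and
$\mb{r}$ as there, with $\bs{\xi}=e^{M_\phi t}\bs{\xi}_0$, and let
$U=\|\mb{v}\|^2+\phi\|P\mb{v}\|^2$. Expanding the square gives
$\|\mb{r}\|^2=\|\mb{v}\|^2+2\phi\|P\mb{v}\|^2+\phi^2\|\Pi P\mb{v}\|^2\geq U$.
As $\dot{\mb{v}}=QM_\phi\bs{\xi}$ is fixed by $\Pi$, \eqref{eq:key} yields
\[
\dot U=2(\mb{v}+\phi P\mb{v})^\T\dot{\mb{v}}
=2\mb{r}^\T QM_\phi\bs{\xi}\leq-2\gamma\|\mb{r}\|^2\leq-2\gamma U.
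\]
It remains to integrate and use $\|\mb{v}\|^2\leq U\leq(1+\phi)\|\mb{v}\|^2$.
\end{proof}

The condition $\rank(A_{12}Q)=k$ forces $k\leq m$ and forces every cluster to
contain a node with an edge to a measured node
\cite[Corollaries~3.1 and~3.2]{niazi2022}. Both restrictions are built into
the clustering algorithm of \cite[Section~5]{niazi2022}. Under
Assumption~\ref{assump}, Theorem~\ref{thm:main} shows that stabilizability
requires neither of them. Moreover, $\psi$ depends on $A_{22}$ only. Once a
gain $\phi>\psi$ is fixed, every clustering that a search may visit has a
Hurwitz observer matrix.

\section{Examples}\label{sec:examples}

\subsection{An example in which small gains fail}

Take $m=k=1$, $n=2$, and
\[
A_{12}=\begin{bmatrix}1&0\end{bmatrix},\qquad
A_{22}=\begin{bmatrix}-3&2\\0&-1\end{bmatrix},\qquad
Q=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Assumption~\ref{assump} holds with $s_1=s_2=2$, and \eqref{eq:M} gives
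$M_\phi=(1-\phi)/2$. The observer is therefore stable exactly for $\phi>1$, so
the threshold in Theorem~\ref{thm:main} cannot be replaced by zero. The example
also shows that \eqref{eq:psi} can be conservative: here $\delta=2-\sqrt2$ and
$\|A_{22}\|^2=7+2\sqrt{10}$, which gives $\psi\approx9.7$.

\subsection{An example in which the rank condition fails}

Take $m=k=3$, $n=4$, the clusters $\{\nu_1,\nu_2\}$, $\{\nu_3\}$, $\{\nu_4\}$,
and weights $b_1,\dots,b_4>0$, with
\[
A_{12}=\begin{bmatrix}b_1&0&0&0\\0&b_2&0&0\\0&0&b_3&b_4\end{bmatrix},
\qquad
A_{12}Q=\begin{bmatrix}b_1&0&0\\b_2&0&0\\0&b_3&b_4\end{bmatrix}.
\]
Since $\rank(A_{12}Q)=2<k$ for all weights, \cite[Theorem~3]{niazi2022} does
not apply. Theorem~\ref{thm:main} applies for any $A_{22}$ satisfying
Assumption~\ref{assump}.

In this example $\rank(A_{12})=m$, $k\leq m$, and every cluster has an edge to
a measured node. Thus, contrary to the sufficiency part of
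\cite[Theorem~4]{niazi2022}, these three properties do not imply that
$A_{12}Q$ has generic rank $k$. The generic stabilizability result deduced
from that theorem, \cite[Corollary~4.1]{niazi2022}, is nevertheless true. It
follows from Theorem~\ref{thm:main}, with no exceptional weights.

\section{Concluding Remarks}\label{sec:conclusion}

The stabilizability theorem of \cite{niazi2022} follows from testing the
eigenvalue equation against $\mb{v}+\phi\,\Pi P\mb{v}$. When the unmeasured
dynamics are strictly dissipative, this gives a gain threshold and a decay
rate that depend neither on the clustering nor on the coupling matrix
$A_{12}$.

These results concern stability only. The gain that minimizes the $\mc{H}_2$
cost of \cite{niazi2022} may lie below $\psi$, and it remains to be seen how
much that cost improves when the clustering constraints are dropped.

\appendix

\section{Proof of Lemma~\ref{lemma:dissipative}}\label{app:lemma}

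Let $\mb{p}\in\bb{R}^n$. Expanding the squares and using $a_{ii}\leq0$, we get
\[
-\mb{p}^\T(A_{22}+A_{22}^\T)\mb{p}
=\sum_{i<j}(a_{ij}+a_{ji})(p_i-p_j)^2+\sum_{i}(2|a_{ii}|-s_i)\,p_i^2 .
\]
Every term on the right is non-negative. If all of them vanish, then the first
sum and Assumption~\ref{assump}(i) give $p_1=\dots=p_n$, and the strict
inequality in Assumption~\ref{assump}(ii) makes this common value zero. \qed

\end{document}
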